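# The Worst-Case Price of Sparsity in Event-Triggered and Data-Driven State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness a networked control loop must give up, in the worst case, in return for a sparse feedback gain. Consider a discrete-time linear plant with $n$ states and $m\le n$ inputs. Suppose that some dense gain stabilizes it, with the plant matrices, the gain and the summed closed-loop impulse response all bounded by $\kappa\ge n$. For every budget $Cn\log^2 n\le s\le nm$, we construct a gain with at most $s$ nonzero entries that meets the same bounds with $\kappa^{O(nm/s)}$ in place of $\kappa$. No structure is required of the plant. When designed from data, the gain tolerates triggering thresholds and a noise-to-excitation ratio of size $\kappa^{-O(nm/s)}$. The exponent is optimal up to a constant factor. For $\kappa\ge n^C$ and $n\le s\le cnm$, there is a plant on which every $s$-sparse gain amplifies disturbances by $\kappa^{\Omega(nm/s)}$ under every zero-order-hold triggering mechanism. Finally, for $A=aI$ with $a>1$ and a random orthogonal $B$, we prove a lower bound on the product of transmission rate and gain density. It is attained up to a constant factor in an explicit parameter range, where it gives the order of the minimal combined cost of communication and computation.

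## I. Introduction

A feedback loop closed over a network pays for the messages on its sensor-to-controller (S2C) and controller-to-actuator (C2A) channels, and for the arithmetic in its controller. Event-triggered control (ETC) lowers the first expense by withholding samples that differ little from the last one sent [2], [3]. Sparse control (SC) lowers the second by setting most entries of the gain to zero.

Much of the SC literature provides design procedures, based on regularized optimal control [4], pole placement [5] or data informativity [6]; see [7] for a survey. Quantitative guarantees are known for structured plants, such as spatially decaying systems [8] and consensus networks [9]. They do not say how many entries a good gain needs when the plant matrices are arbitrary.

Yang, Lyu, Shi and Shi [1] recently combined ETC and SC in a data-driven design. They introduce a cost that prices transmissions together with nonzero entries, derive sufficient matrix inequalities, and search for sparse gains by a reweighted $\ell_1$ heuristic. Their experiments suggest that sparsity competes with both the triggering thresholds and disturbance attenuation. The size of this trade-off is left open, as is the question of whether better methods could avoid it. Their cost is not minimized.

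The closest quantitative results concern control with few inputs. Heymann's lemma [10] makes a controllable plant controllable from one input by a preliminary feedback, but gives no bound on conditioning. Control energy can grow exponentially in the ratio of states to actuators [11]. In the other direction, Chen et al. [12], following [13], [14], bound the condition number of a block Krylov matrix with $p$ Gaussian starting vectors by $\exp(\tilde O(n/p))$, for symmetric matrices with separated eigenvalues. Sparse random perturbations also regularize the spectrum of a nonsymmetric matrix [15]. In our problem $A$ is arbitrary and can be altered only through $B$, the inputs cannot be mixed by a dense matrix, and the exponent to be proved is $m/p$ rather than $n/p$.

To our knowledge, matching bounds on the price of sparsity were not previously known for general plants. Our contributions are as follows.

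1. We prove a sparsification theorem for all stabilizable plants with $m\le n$. Keeping a fraction $1/q$ of the entries raises the robustness bound to a power $O(q)$, provided that at least $Cn\log^2n$ entries remain (Theorem 1). This gives advance feasibility guarantees for data-driven co-design (Theorem 2).
2. We prove that the power $q$ is necessary in the worst case when $\kappa\ge n^C$ and $q$ exceeds a constant. The bound holds for the actual closed loop under every zero-order-hold triggering mechanism (Theorem 3).
3. For a family of fully actuated plants, we show that the least transmission rate is inversely proportional to the number of nonzero entries, in an explicit parameter range. In that range we find the order of the optimal cost (Theorem 4 and Corollary 1).

Section II formulates the problems, Section III states the results, Section IV gives examples, and Section V concludes. The main proofs are in the Appendix.

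*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|K\|_0$ counts nonzero entries. For a matrix function, $\|\cdot\|_\infty$ is the supremum of its norm on the open unit disk. $M_{\mathcal I}$ consists of the rows of $M$ indexed by $\mathcal I$. Logarithms are natural. The symbols $C,c$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. We write $f\asymp g$ for $cg\le f\le Cg$. Throughout, $1\le m\le n$ and $\kappa\ge n\ge2$.

## II. Preliminaries

### A. Event-Triggered Control

The plant is
$$x(k+1)=Ax(k)+B\hat u(k)+d(k),\qquad x(k)\in\mathbb R^n,\quad \hat u(k)\in\mathbb R^m. \tag{1}$$
The controller has a static gain $K$. Each channel either transmits or holds its previous value:
$$\hat x(k)\in\{x(k),\,\hat x(k-1)\},\qquad \hat u(k)\in\{K\hat x(k),\,\hat u(k-1)\}, \tag{2}$$
with $\hat x(-1)=0$ and $\hat u(-1)=0$.

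A *triggering mechanism* is any rule that makes the two choices in (2) as functions of $x(0),\dots,x(k)$. It may use clocks, memory and exact knowledge of the plant. The *relative-threshold mechanism* of [1] transmits when needed to maintain
$$\|x-\hat x\|\le\sigma_x\|x\|,\qquad \|K\hat x-\hat u\|\le\sigma_u\|K\hat x\|. \tag{3}$$

### B. Sparse Control

A gain is *$s$-sparse* if $\|K\|_0\le s$. The saving relative to a dense gain is
$$q=\frac{nm}{s}.$$

### C. Cost Model

Call a disturbance *admissible* if $\|d(k)\|\le1$ for all $k$. The rates $r_x,r_u$ are the upper long-run frequencies of S2C and C2A transmissions from $x(0)=0$, maximized over admissible disturbances. For positive prices $\alpha_x,\alpha_u,\alpha_K$, the cost per step is
$$J=n\alpha_xr_x+m\alpha_ur_u+\alpha_K\|K\|_0. \tag{4}$$
This is the cost of [1], except that [1] deducts the price of one addition for each nonzero row of $K$. For the plants on which we minimize $J$, that deduction is the same for all feasible gains.

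### D. Problem Formulation

**Definition 1.** A gain $K$ has *level* $\kappa$ for $(A,B)$ if
$$\max\Big\{\|A\|,\ \|B\|,\ \|K\|,\ \sum_{k\ge0}\|(A+BK)^k\|\Big\}\le\kappa .$$
The plants that admit such a gain form the class $\mathcal P(n,m,\kappa)$.

Every stabilizable plant belongs to this class for some $\kappa$.

**Definition 2.** The *peak gain* of (1), (2) is the supremum of $\|x(k)\|$ over all $k$ and all admissible disturbances, with $x(0)=0$.

**Problem 1.** Find the best level that $s$-sparse gains can guarantee throughout $\mathcal P(n,m,\kappa)$.

**Problem 2.** Find the thresholds and the model uncertainty for which $s$-sparse gains can be certified throughout this class.

**Problem 3.** Minimize $J$ over gains and triggering mechanisms, subject to a bound on the peak gain.

## III. Main Results

We first construct sparse gains, then design them from data, and then prove lower bounds. The following standard facts are used throughout.

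**Lemma 1.**

(a) If $\sum_k\|X^k\|\le\kappa$ and $\|\Delta\|\le1/(2\kappa)$, then $\sum_k\|(X+\Delta)^k\|\le2\kappa$.

(b) If $I\preceq P\preceq\rho I$ and $X^\top PX\preceq P-I$, then $\sum_k\|X^k\|\le2\rho^{3/2}$.

(c) Suppose that from every $x(0)$ some input to the noise-free plant achieves $\sum_k(\|x(k)\|^2+\|u(k)\|^2)\le\rho\|x(0)\|^2$. Then the LQR gain $K$ for this cost satisfies $\|K\|\le\sqrt\rho$ and $\sum_k\|(A+BK)^k\|\le2\rho^{3/2}$.

*Proof:* Expanding in powers of $\Delta$ bounds the sum in (a) by $\kappa\sum_j(\kappa\|\Delta\|)^j$. In (b), $\|X^k\|\le\sqrt\rho\,(1-1/\rho)^{k/2}$. In (c), the Riccati solution satisfies $P=I+K^\top K+(A+BK)^\top P(A+BK)\preceq\rho I$, so (b) applies. $\square$

### A. Sparsification of an Arbitrary Plant

**Algorithm 1** (input: $A,B,\kappa,s$).

1. Put $\tau=1/(4\kappa^3)$ and start with no column of $B$ selected. While possible, add a column whose distance from the span of the selected columns exceeds $2\tau$, or remove a selected column whose distance from the span of the other selected columns is below $\tau/2$. Give the unselected inputs zero gain, and redefine $B$ and $m$ by deleting them. If now $nm\le s$, return the LQR gain.
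2. Put $p=\lfloor s/(100n)\rfloor$ and $\theta=40\log n$. Draw $S\subset\{1,\dots,n\}$ by including each index with probability $4p/m$. For $2p<i\le m$, draw $S_i$ in the same way with probability $\theta/i$.
3. Let $(K_1)_{ij}$ be uniform on $[-1,1]$ if $i>2p$ and $j\in S\cup S_i$, and zero otherwise. All random choices are independent.
4. Let $A_1=A+BK_1$, and let $B_1$ consist of the first $2p$ columns of $B$. Compute the LQR gain $K_2$ of $(A_1,B_1)$, declaring failure if there is none. Return $K=K_1+\begin{bmatrix}K_2\\0\end{bmatrix}$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $(A,B)\in\mathcal P(n,m,\kappa)$ and
$$C_0\,n\log^2n\le s\le nm. \tag{5}$$
With probability at least $1/2$, Algorithm 1 returns an $s$-sparse gain of level $\kappa^{C_0q}$.

*Proof:* See Appendix B.

The proof shows that $K_1$ allows $2p$ inputs to do the work of all $m$. First, a determinant of order $m$ is shown to be at least $\kappa^{-Cm}|w|^m$ throughout the unit disk. Taking a $p$th root gives bounded trajectories of $(A_1,B_1)$ whose coordinates in $S$ have size at least $(\kappa^{-C}|w|)^{m/p}$. Differentiating these trajectories with respect to the entries of $K_1$ then reproduces the action of every other input.

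**Remark 1.** The algorithm needs $O(m\log\kappa)$ column exchanges and one Riccati equation. Its sparsity pattern does not depend on $A$. The output can be checked through a Lyapunov equation and redrawn if necessary. The constants are large and have not been optimized.

### B. Data-Driven Co-Design

Now let the plant $(A_*,B_*)$ be unknown. As in [1], an experiment of length $T$ provides noisy states $x_m(k)$ and noisy inputs $u_m(k)$. Let $\mathcal Z$ have columns $\begin{bmatrix}x_m(k)\\u_m(k)\end{bmatrix}$ and let $X_m^+$ have columns $x_m(k+1)$, for $0\le k<T$.

**Assumption 1.** During the experiment, the process noise and both measurement errors have norm at most $\epsilon$. Moreover, $\mathcal Z\mathcal Z^\top\succeq T\lambda^2I$ with $\lambda>0$.

Define
$$\Sigma=\Big\{(A,B):\ \|x_m(k+1)-Ax_m(k)-Bu_m(k)\|\le3\epsilon\big(1+\|[A\ B]\|\big),\ \ 0\le k<T\Big\}.$$
This set contains the true plant. It also contains the uncertainty set of [1] for (1), whose members have residuals of norm at most $2\epsilon(2+\|[A\ B]\|^2)^{1/2}$.

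**Theorem 2.** There is an absolute constant $C$ such that the following holds with $\Gamma=\kappa^{Cq}$. Suppose that $(A_*,B_*)\in\mathcal P(n,m,\kappa)$, that (5) and Assumption 1 hold, and that
$$\max\{\sigma_x,\ \sigma_u,\ \epsilon/\lambda\}\le1/\Gamma .$$
Run Algorithm 1 on the least-squares estimate $X_m^+\mathcal Z^\dagger$ with parameter $2\kappa$. With probability at least $1/2$, it returns an $s$-sparse gain for which there is a function $V(x)=x^\top Px$, with $I\preceq P\preceq\Gamma I$, satisfying
$$V(x(k+1))\le V(x(k))-\tfrac12\|x(k)\|^2+\Gamma\|d(k)\|^2 \tag{6}$$
for all $(A,B)\in\Sigma$ and all trajectories that obey (3).

*Proof:* See Appendix C.

Inequality (6) covers the three objectives of [1]. The loop is exponentially stable when $d=0$. It is ultimately bounded in the ball of radius $2\Gamma\sup_k\|d(k)\|$ for nonzero bounded $d$. Its $\ell_2$ gain from $d$ to $x$ is at most $\sqrt{2\Gamma}$.

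### C. Optimality of the Exponent

**Theorem 3.** There are absolute constants $C,c>0$ with the following property. If $\kappa\ge n^C$, then $\mathcal P(n,m,\kappa)$ contains a plant such that, for every integer $n\le s\le cnm$ and every $s$-sparse gain $K$, the following hold.

(a) The peak gain is at least $\kappa^{cq}$ under every triggering mechanism. In particular, $K$ has no level below $\kappa^{cq}$.

(b) Let $G=BK$ or $G=I$. If a positive definite quadratic form $V$ satisfies
$$V\big((A+BK)x+Ge\big)\le V(x)\quad\text{whenever }\|e\|\le\sigma\|x\|, \tag{7}$$
then $\sigma\le\kappa^{-cq}$.

*Proof:* See Appendix E.

For $G=BK$, condition (7) follows from any quadratic certificate for all errors allowed by (3) with $\sigma_x=\sigma$, including the stability certificate of [1]. For $G=I$, it expresses robustness to all errors of norm $\sigma$ in $A$.

Theorems 1–3 settle Problem 1, and Problem 2 for quadratic certificates, when $\kappa\ge n^C$ and $C_0n\log^2n\le s\le cnm$. The best guaranteed level is $\kappa^{\Theta(q)}$. The largest common threshold $\sigma=\sigma_x=\sigma_u$ that can be certified throughout the class satisfies
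$$s\,\log(1/\sigma)\asymp nm\log\kappa, \tag{8}$$
and the same holds for the radius of model uncertainty.

**Remark 2.** A loop with margin $\sigma$ needs its gain entries to about $\log(1/\sigma)$ digits. Thus (8) says that, in the worst case, sparsification leaves the order of the total number of digits in the controller unchanged.

### D. Transmission Rate and Operational Cost

**Theorem 4.** Let $m=n\ge16$, let $A=aI$ with $a>1$, and let $B$ be orthogonal. Put $\kappa=\max\{n,\,a,\,1/(a-1)\}$.

(a) If $B$ is Haar distributed, the following holds with probability at least $1-n^{-n}$. For every $\gamma\ge\kappa$, every gain and triggering mechanism with peak gain at most $\gamma$ satisfy
$$\min\{r_x,r_u\}\cdot\|K\|_0\cdot\log\gamma\ \ge\ c\,n^2\log a. \tag{9}$$

(b) For every orthogonal $B$, every $s$ satisfying (5), and every $\gamma\ge\kappa^{10C_0q}$, some $s$-sparse gain with periodic transmissions has peak gain at most $\gamma$ and
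$$r_x=r_u\le C\,\frac{n^2\log a}{s\log\gamma}.$$

*Proof:* See Appendix F.

**Corollary 1.** Let $B$ belong to the event in Theorem 4(a), and put
$$s^\star=\sqrt{\frac{(\alpha_x+\alpha_u)\,n^3\log a}{\alpha_K\log\gamma}} .$$
Suppose that $(s^\star,\gamma)$ satisfies the conditions of Theorem 4(b). Then, over all gains and mechanisms with peak gain at most $\gamma$,
$$\inf J\asymp\alpha_Ks^\star .$$
A feasible design with $\|K\|_0=s$ costs at least $c\max\{s/s^\star,\ s^\star/s\}$ times this infimum.

*Proof:* By (4) and (9), $J\ge c\,\alpha_K\big((s^\star)^2/s+s\big)$. Theorem 4(b) with $s=s^\star$ gives $J\le C\alpha_Ks^\star$. $\square$

## IV. Examples

Both examples are asymptotic consequences of the theorems. No numerical experiments are reported.

### A. Example 1: Plants of Polynomial Level

Let $m=n$ and let $\kappa$ be a sufficiently large fixed power of $n$. Any fixed fraction of the $n^2$ entries then suffices for inverse-polynomial thresholds on every plant of the class. If the fraction tends to zero, the threshold that can be quadratically certified on the worst plant decays faster than every power of $n$. For $s=n^{3/2}$ it equals $\exp(-\Theta(\sqrt n\log n))$.

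### B. Example 2: The Benefit of Co-Design

In Corollary 1, take $a=2$, $\log\gamma=\sqrt n$, $\alpha_x=\alpha_u=n$ and $\alpha_K=1$. For large $n$, the optimal cost has order $n^{7/4}$. It is reached with order $n^{7/4}$ entries and a rate of order $n^{-1/4}$. A dense gain costs at least $n^2$, and so does transmitting at every step. Using only one of ETC and SC therefore loses a factor of order at least $n^{1/4}$.

## V. Conclusion

In the ranges stated above, keeping a fraction $1/q$ of the entries of a feedback gain raises the worst-case robustness bound to a power of order $q$. A random pattern and one Riccati equation attain this order, and no zero-order-hold triggering mechanism improves it. On the fully actuated plants of Theorem 4, transmission rate and gain density trade inversely.

Two questions remain open. The construction does not cover budgets between $n$ and $C_0n\log^2n$. The rate bound (9) is proved only for $m=n$, and we do not know whether it has an analogue with $nm$ in place of $n^2$ when $m\ll n$.

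## Appendix

### A. Three Auxiliary Lemmas

The first lemma compares a polynomial with its derivatives at a random point, a device used by Kane [16].

**Lemma 2.** Let $\pi_0\not\equiv0$, $\pi_1$, $\pi_2$ be polynomials of degree at most $D$, where $D\ge1$. Let $(g_1,g_2)$ be uniform on $[-1,1]^2$ and let $\eta>0$. With probability at least $1-CD^4\eta$,
$$\max_{i=1,2}|g_i\pi_0(w)+\pi_i(w)|\ge\eta|\pi_0(w)|\qquad\text{for all }w\in\mathbb C .$$

*Proof:* There is a nonzero polynomial $Q$ in two variables, of total degree at most $2D$, with $Q(-\pi_1/\pi_0,-\pi_2/\pi_0)\equiv0$. Indeed, after multiplication by $\pi_0^{2D}$, this imposes $2D^2+1$ linear conditions on $(D+1)(2D+1)$ coefficients.

Let $Q'$ be any nonzero partial derivative of $Q$, of any order including zero. With the other variable fixed, $\partial_iQ'/Q'$ is a sum of at most $2D$ terms $1/(g_i-z)$, where $z$ runs over the roots. Its modulus exceeds $\Lambda$ only if $g_i$ is within $2D/\Lambda$ of a root. This has probability at most $4D^2/\Lambda$.

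There are at most $CD^2$ pairs $(Q',i)$. Hence, except with probability $CD^4/\Lambda$, we have $Q(g)\ne0$ and $|\partial^\beta Q(g)|\le\Lambda^{|\beta|}|Q(g)|$ for all multi-indices $\beta$. Take $\Lambda=1/(3\eta)$. For complex $y$ with $|y_1|,|y_2|\le\eta$, Taylor's formula gives
$$|Q(g+y)-Q(g)|\le(e^{2/3}-1)|Q(g)|<|Q(g)|.$$
So $Q$ has no zero in this polydisk, which proves the claim. $\square$

The next lemma bounds the variation of a rational function by its degree, as in Spijker's lemma [17]. Its use below is inspired by the deformation argument behind the Grauert–Mülich theorem [18].

**Lemma 3.** Let $M(t)$ be a real $r\times r'$ matrix that is affine in $t$ and has full row rank for all real $t$. Let $\Pi(t)$ be the orthogonal projector onto its kernel. For $t$ uniform on $[-1,1]$, we have $\mathbb E\|\dot\Pi(t)\|\le2rr'^2$. Moreover,
$$M\dot\Pi v=-\dot Mv\qquad\text{for every complex }v\text{ with }Mv=0. \tag{10}$$

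*Proof:* Each entry of $\Pi=I-M^\top(MM^\top)^{-1}M$ is a rational function of degree at most $2r$ with values in $[-1,1]$. Unless it is constant, it takes each value at most $2r$ times. Its total variation is therefore at most $4r$. Summing over the entries gives the first claim. Differentiating $M\Pi=0$ gives (10). $\square$

The third lemma is an elementary case of Wolff's ideal theorem, proved by the usual corona construction [19, Ch. VIII].

**Lemma 4.** Let $h$ be a holomorphic vector function on the unit disk with $\|h\|_\infty,\|h'\|_\infty\le\Lambda$ and $\|h(w)\|\ge\delta|w|^b$, where $\delta>0$ and $b$ is a positive integer. Then there is a holomorphic $y$ with
$$h^\top y=w^{3b},\qquad \|y\|_\infty\le\delta^{-1}+4\Lambda^2\delta^{-3}.$$

*Proof:* For $w\ne0$, put $\varphi=\bar h/\|h\|^2$. Then $h^\top\varphi=1$, $h^\top\bar\partial\varphi=0$ and $\|\bar\partial\varphi\|\le\Lambda/\|h\|^2$. The matrix
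$$W=w^{3b}\big((\bar\partial\varphi)\varphi^\top-\varphi(\bar\partial\varphi)^\top\big)$$
is skew-symmetric, has norm at most $2\Lambda/\delta^3$, and satisfies $Wh=w^{3b}\bar\partial\varphi$.

Let $\Omega(w)=\frac1\pi\int_{|z|<1}W(z)(w-z)^{-1}\,d^2z$ be its Cauchy transform. Then $\Omega$ is skew-symmetric, $\bar\partial\Omega=W$ and $\|\Omega\|\le4\Lambda/\delta^3$. The function $y=w^{3b}\varphi-\Omega h$ is bounded and holomorphic away from $0$, so it extends across $0$. Finally, $h^\top\Omega h=0$. $\square$

### B. Proof of Theorem 1

**Step 1: Input selection and sparsity.** Let $K_0$ have level $\kappa$, and let $B'$ be the matrix of currently selected columns. Each exchange at least doubles $\det(B'^\top B'/\tau^2)^{1/2}$. This quantity starts at $1$ and never exceeds $(\kappa/\tau)^m$, so the selection stops after $O(m\log\kappa)$ exchanges. This is the volume argument of rank-revealing factorizations [20].

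At termination, the rows of $B'^\dagger$ have norm at most $2/\tau$, and
$$\|(I-B'B'^\dagger)BK_0\|\le2\tau\sqrt m\,\kappa\le1/(2\kappa).$$
By Lemma 1(a), $B'^\dagger BK_0$ has level $\kappa^C$ for $(A,B')$. If the algorithm stops here, Lemma 1(c) completes the proof.

Otherwise, replace $B$ by $B'$ and $\kappa$ by $\kappa^C$. We may then assume that
$$\sigma_{\min}(B)\ge1/\kappa,\qquad s<nm,\qquad K_0\text{ has level }\kappa .$$
This replacement does not increase $q$. For large $C_0$, condition (5) ensures that $n$ is large and that
$$\theta\le p\le m/100,\qquad b:=\lceil m/p\rceil\le201q .$$
The expected number of positions available to $K$ is at most $2pn+4pn+n\theta\log m\le s/10$. Thus there are at most $s$ of them with probability at least $0.9$.

**Step 2: A lower bound on determinants.** Put $X=A+BK_0$ and $R=1+1/(2\kappa^2)$. We have $\|(I-wX)^{-1}\|\le\kappa$ for $|w|\le1$. Since $\|X\|\le\kappa$, the bound $2\kappa$ holds for $|w|\le R$. Define
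$$\Phi(w)=(I-wX)^{-1}B,\qquad \Psi(w)=I+w(K_0-K_1)\Phi(w).$$
On $|w|\le R$, both have norm at most $\kappa^C$, and $\sigma_{\min}(\Phi)\ge\kappa^{-C}$. Direct multiplication gives
$$(I-wA_1)\Phi=B\Psi. \tag{11}$$

We define row vectors $f_1,\dots,f_{m-p}$.

- For $t\le p$, let $f_t=g_t^\top\Phi$, where $g_t$ has independent entries uniform on $[-1,1]$ in $S$ and zeros elsewhere. These vectors are used only in the analysis.
- For $t>p$, let $f_t$ be row $i=m+p+1-t$ of $\Psi$, and let $g_t^\top$ be the same row of $K_1$.

In both cases, $f_t$ is a deterministic row plus $\omega_tg_t^\top\Phi$, with $\omega_t=1$ or $\omega_t=-w$ respectively.

Let $\mathfrak F_t$ be the family of sets $\mathcal I\subset\{1,\dots,n\}$ with $|\mathcal I|=m-t$ and $|\mathcal I\cap S|\ge p+1-t$. With semicolons separating rows, put
$$\Delta_{t,\mathcal I}=\det[f_1;\dots;f_t;\Phi_{\mathcal I}],\qquad \mu_t(w)=\max_{\mathcal I\in\mathfrak F_t}|\Delta_{t,\mathcal I}(w)|.$$
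We claim that, with probability at least $0.9$,
$$\mu_{m-p}(w)\ge\kappa^{-Cm}|w|^m\qquad\text{for all }|w|\le1. \tag{12}$$

Let $\chi=\det(I-wX)$ and $D=nm+1$. Each $\chi^m\Delta_{t,\mathcal I}$ is a real polynomial of degree less than $D$. From any finite family of such polynomials, choose a basis of its span of maximal volume, known as a *barycentric spanner* [21]. By Cramer's rule, every member is a combination of the basis with coefficients in $[-1,1]$. Hence, at each $w$, one of the at most $D$ chosen members has modulus at least $1/D$ times the maximum over the family.

First take a spanner of all $m\times m$ minors of $\Phi$. It is deterministic. By Chernoff's bound, each of its index sets has more than $p$ elements in $S$, except with probability $e^{-p}$. When all of them do, the Cauchy–Binet formula gives
$$\mu_0\ge D^{-1}n^{-m/2}\sigma_{\min}(\Phi)^m\ge\kappa^{-Cm}.$$

For the step from $t-1$ to $t$, condition on $S,g_1,\dots,g_{t-1}$ and choose a spanner for the family indexed by $\mathfrak F_{t-1}$. Let $\mathcal I$ be one of its index sets. We need two indices $j_1,j_2\in\mathcal I$ in the support of $g_t$. If $t\le p$, they exist because $|\mathcal I\cap S|\ge2$. If $t>p$, then $|\mathcal I|=i-p\ge i/2$. Splitting $\mathcal I$ into two parts of size at least $i/5$ shows that $S_i$ supplies them, except with probability $2e^{-\theta/5}=2n^{-8}$.

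Condition also on the support of $g_t$ and on its other entries. For $l=1,2$, the set $\mathcal I\setminus\{j_l\}$ belongs to $\mathfrak F_t$, and linearity in row $t$ gives
$$\chi^m\Delta_{t,\mathcal I\setminus\{j_l\}}=\pm\big(g_{t,j_l}\,\pi_0+\pi_l\big),\qquad \pi_0=\omega_t\chi^m\Delta_{t-1,\mathcal I}.$$
The polynomial $\pi_l$ depends on neither $g_{t,j_1}$ nor $g_{t,j_2}$, because the term belonging to the other index is a determinant with a repeated row.

Apply Lemma 2 to every set in the spanner. Outside the exceptional events, we obtain
$$\mu_t(w)\ge(\eta/D)\,|\omega_t|\,\mu_{t-1}(w)\qquad\text{for all }|w|\le1 .$$
The total failure probability is at most $De^{-p}+mD(2n^{-8}+CD^4\eta)$. This is below $0.1$ for $\eta=n^{-C}$ with a suitable $C$. Multiplying the inequalities proves (12).

**Step 3: Bounded trajectories.** Let $F$ consist of the last $m-2p$ rows of $\Psi$. Column reduction of the polynomial matrix $\chi F$ gives a unimodular polynomial matrix $[N_0\ N_1]$, where $N_0$ has $2p$ columns and $FN_0=0$.

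The matrix Fejér–Riesz theorem [22] states that a matrix trigonometric polynomial that is positive definite on a circle equals $O^*O$ there, for a matrix polynomial $O$ invertible on the closed disk. Apply it to $N_0^*N_0$ on $|w|=R$, and set $N=N_0O^{-1}$. Then $FN=0$, and $N^*N=I$ on the circle. By the maximum principle, $\|N\|\le1$ inside.

For any $2p\times m$ matrix $Y$, the product $[Y;F]\,[N\ N_1]$ is block triangular. Therefore
$$\det[Y;F]=\psi\,\det(YN),\qquad \psi=\frac{\det(FN_1)}{\det[N\ N_1]}, \tag{13}$$
and $\psi$ is holomorphic on $|w|\le R$. On the circle, the choice $Y=N^*$ shows that $|\psi|\le\kappa^{Cm}$. The same bound then holds inside.

Let $h=(h_\nu)$ be the vector of all entries of $\Phi_SN$. Take $Y=[f_1;\dots;f_p;\Phi_{\mathcal I}]$ with $|\mathcal I|=p$. For $t\le p$ we have $\|f_tN\|\le\sqrt n\,\|h\|$. Hadamard's inequality and (13) give $\mu_{m-p}\le\kappa^{Cm}\|h\|^p$. Comparison with (12) yields
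$$\|h(w)\|\ge\kappa^{-Cb}|w|^b\qquad(|w|\le1).$$
Cauchy's estimate gives $\|h\|_\infty,\|h'\|_\infty\le\kappa^C$. By Lemma 4, there is a holomorphic $y$ with
$$\sum_\nu y_\nu h_\nu=w^{3b},\qquad \|y\|_\infty\le\kappa^{Cb}. \tag{14}$$

**Step 4: Differentiation with respect to the gain.** Put
$$\mathcal M(w)=[\,I-wA_1\quad -B_1\,],\qquad L=\lceil\kappa^{C_1}\rceil,\qquad \varepsilon=R^{-L}.$$
The constant $C_1$ is fixed in Step 5. Until then, no constant depends on it.

Let $M$ be the real matrix, in the coefficient basis, of the map
$$(\zeta,e)\mapsto\mathcal M\zeta+\varepsilon e$$
on vector polynomials with $\deg\zeta<L$ and $\deg e\le L$. It has full row rank for every $K_1$ and is affine in each entry of $K_1$. Write $\partial_{ij}$ for the derivative with respect to $(K_1)_{ij}$. Apply Lemma 3 to one entry at a time, conditioning on the pattern and on the other entries. By Markov's inequality and a union bound, with probability at least $0.9$,
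$$\|\partial_{ij}\Pi\|\le(nL)^C\qquad\text{for all }i>2p,\ j\in S. \tag{15}$$
From now on assume (12), (15) and the sparsity bound. They hold together with probability at least $0.7$.

Let $\Psi^{(1)}$ consist of the first $2p$ rows of $\Psi$, and let $\zeta$ be a column of $[\Phi N;\Psi^{(1)}N]$. By (11) and $FN=0$, we have $\mathcal M\zeta=0$. The $k$th Taylor coefficient of $\zeta$ has norm at most $\kappa^CR^{-k}$. Its truncation $\tilde\zeta$ to degree less than $L$ therefore satisfies $\|\zeta-\tilde\zeta\|_\infty\le\kappa^C\varepsilon$. Consequently,
$$v=(\tilde\zeta,\,-\mathcal M\tilde\zeta/\varepsilon)\in\ker M,\qquad \|v\|\le\kappa^C .$$

For $i>2p$ and $j\in S$, put $(\zeta^\sharp,e^\sharp)=(\partial_{ij}\Pi)v$. If $B_{\cdot i}$ denotes column $i$ of $B$, then (10) reads
$$\mathcal M\zeta^\sharp+\varepsilon e^\sharp=w\,\tilde\zeta_j(w)\,B_{\cdot i}.$$
By (15), both $\zeta^\sharp$ and $e^\sharp$ are bounded by $(\kappa L)^C$ on the unit disk. For $i\le2p$, the function $w\zeta_jB_{\cdot i}$ is obtained directly from the block $-B_1$ of $\mathcal M$.

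The functions $\zeta_j$ with $j\in S$ are exactly the $h_\nu$. Collecting the columns $i=1,\dots,m$, we obtain holomorphic matrices $Z_\nu$ with
$$\|Z_\nu\|_\infty\le(\kappa L)^C,\qquad \|\mathcal MZ_\nu-wh_\nu B\|_\infty\le(\kappa L)^C\varepsilon. \tag{16}$$

**Step 5: The LQR cost.** Put $\ell=3b+1$ and $Z=\sum_\nu y_\nu Z_\nu$. By (14) and (16),
$$\|Z\|_\infty\le L^C\kappa^{Cb},\qquad \|\mathcal MZ-w^\ell B\|_\infty\le L^C\kappa^{Cb}\varepsilon .$$
Since $I-wA_1=I-wX+wB(K_0-K_1)$, we have
$$I=(I-wA_1)\Big[\sum_{k<\ell}w^kA_1^k+w^\ell(I-wX)^{-1}A_1^\ell\Big]-(w^\ell B)\,w(K_0-K_1)(I-wX)^{-1}A_1^\ell .$$
Replace the factor $w^\ell B$ by $\mathcal MZ$. The right-hand side becomes $\mathcal M\tilde Z$ for a holomorphic matrix $\tilde Z$ with
$$\|\tilde Z\|_\infty\le L^C\kappa^{Cb},\qquad \|\mathcal M\tilde Z-I\|_\infty\le L^C\kappa^{Cb}\varepsilon .$$
Here $b\le\kappa$ and $\varepsilon\le\exp(-L/(4\kappa^2))$. A sufficiently large absolute $C_1$ makes the last error at most $1/2$. Then $\tilde Z(\mathcal M\tilde Z)^{-1}$ is a holomorphic right inverse of $\mathcal M$, bounded by $\kappa^{Cb}$.

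Let $[\Xi_k;\Upsilon_k]$ be the real parts of its Taylor coefficients. Since $\mathcal M$ has real coefficients,
$$\Xi_0=I+B_1\Upsilon_0,\qquad \Xi_k=A_1\Xi_{k-1}+B_1\Upsilon_k\quad(k\ge1).$$
In the plant $(A_1,B_1)$, the input $u(k)=\Upsilon_kA_1x(0)$ thus produces $x(k+1)=\Xi_kA_1x(0)$. By Parseval's identity, its quadratic cost is at most $\kappa^{Cb}\|x(0)\|^2$. Lemma 1(c), together with $\|K_1\|\le n$, shows that $K$ has level $\kappa^{Cb}\le\kappa^{C_0q}$. $\square$

### C. Proof of Theorem 2

Write $\Theta=[A\ B]$, $\hat\Theta=[\hat A\ \hat B]=X_m^+\mathcal Z^\dagger$ and $\nu=\epsilon/\lambda$. The definition of $\Sigma$ and Assumption 1 give
$$\|\hat\Theta-\Theta\|\le3\nu(1+\|\Theta\|)\qquad\text{for all }(A,B)\in\Sigma .$$
Applied to the true plant, with $\nu\le1/6$, this shows that $\|\hat\Theta\|\le C\kappa$. Substituting $\|\Theta\|\le\|\hat\Theta\|+\|\hat\Theta-\Theta\|$ then gives $\|\hat\Theta-\Theta\|\le C\kappa\nu$ throughout $\Sigma$.

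By Lemma 1(a), $(\hat A,\hat B)\in\mathcal P(n,m,2\kappa)$. With probability at least $1/2$, Theorem 1 provides an $s$-sparse gain $K$ of level $\Lambda=(2\kappa)^{C_0q}$ for this estimate. Put $\hat X=\hat A+\hat BK$ and $P=\sum_k(\hat X^k)^\top\hat X^k$. Then $I\preceq P\preceq\Lambda^2I$ and $V(\hat Xx)=V(x)-\|x\|^2$.

Condition (3) implies
$$\|\hat u-Kx\|\le\Lambda\big(\sigma_x+\sigma_u(1+\sigma_x)\big)\|x\|.$$
For every plant in $\Sigma$, the next state is therefore $x^+=\hat Xx+\xi+d$, with $\|\xi\|\le C\Lambda^2\|x\|/\Gamma$. Young's inequality with parameter $1/(4\Lambda^2)$ gives
$$V(x^+)\le V(x)-\tfrac34\|x\|^2+10\Lambda^4\big(\|\xi\|^2+\|d\|^2\big).$$
This implies (6) when the constant in $\Gamma=\kappa^{Cq}$ is large enough. $\square$

### D. Two Lemmas for the Lower Bounds

The first lemma uses the disturbance to reduce all sparse gains and all mechanisms to finitely many cases.

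A *script* of length $H$ consists of a quadruple $(\tilde K,z_0,u_{-2},u_{-1})$ with $\|z_0\|\ge1/4$, together with a nondecreasing *timing map*
$$\phi:\{0,\dots,H-1\}\to\{-2,\dots,H-1\},\qquad \phi(k)\le k .$$
On a plant $(A,B)$, it generates the trajectory
$$z_{k+1}=Az_k+Bu_{\phi(k)},\qquad u_j=\tilde Kz_j\quad(j\ge0).$$

**Lemma 5.** For each integer $s\ge n$ and each $\gamma\ge n$, there is a set $\mathcal Q$ of at most $\gamma^{Cs}$ quadruples, independent of the plant, with the following property.

Let $A$ be $\varrho$ times an orthogonal matrix, with $1<\varrho\le\gamma$, and let $B^\top B=I$. Suppose that an $s$-sparse gain and some mechanism have peak gain at most $\gamma$. Then, for every $H$, there is an admissible disturbance under which the state follows a script on each window $[k_0,k_0+H]$ with $k_0=1+j(H+1)$, $j\ge0$. Each script has its quadruple in $\mathcal Q$. Its timing map takes at most $2+\min\{N_x,N_u\}$ values, where $N_x,N_u$ count the S2C and C2A transmissions in the window.

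*Proof:* We first bound $K$. By (1), $\|\hat u(k)\|\le\gamma+\varrho\gamma+1\le2\gamma^2$ for every admissible disturbance. Write $y=Ax(k)+B\hat u(k)$, and let $\bar y=y/\|y\|$, or any unit vector if $y=0$. Let $v$ be a unit vector with $\|Kv\|=\|K\|$.

Choose $d(k)=\bar y/2\pm v/4$, with a sign for which $\|Kx(k+1)\|\ge\|K\|/4$. If $\hat u$ stayed zero, $\|x\|$ would grow by at least $1/4$ at each step. So some $\hat u(k)$ equals $Kx(j)$ with $j\ge1$. It follows that $\|K\|\le8\gamma^2$.

Round entries toward zero to multiples of $1/(4n\gamma)$. This changes a vector by at most $1/4$, changes a gain by at most $1/(4\gamma)$, and preserves sparsity. Let $\mathcal Q$ consist of the quadruples on this grid whose entries are bounded by $8\gamma^3$ and whose gain is $s$-sparse. There are at most $(nm)^s(Cn\gamma^4)^{s+3n}\le\gamma^{Cs}$ of them.

We now construct the required disturbance. At time $k_0-1$, choose it so that $z_0=x(k_0)$ is the rounding of $y+\bar y/2$. Then $\|d\|\le3/4$ and $\|z_0\|\ge1/4$. Let $\tilde K$, $u_{-2}$ and $u_{-1}$ be the roundings of $K$, $\hat u(k_0-1)$ and $K\hat x(k_0-1)$.

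By (2), the input $\hat u(k_0+k)$ originates from $\hat u(k_0-1)$, from $K\hat x(k_0-1)$, or from $Kx(k_0+j)$ with $0\le j\le k$. Set $\phi(k)=-2$, $-1$ or $j$ accordingly, and choose
$$d(k_0+k)=B\big(u_{\phi(k)}-\hat u(k_0+k)\big),\qquad 0\le k<H.$$
Inductively, all states have norm at most $\gamma$, so these disturbances have norm at most $1/4$. The state then follows the script. The map $\phi$ changes only at C2A transmissions, and its nonnegative values correspond to S2C transmissions. $\square$

**Lemma 6.** Let $n\ge16$, and let $n',j$ be integers with $3n/4\le n'\le n$ and $1\le j\le n/4+1$. Let $\beta$ be the distance from a uniform unit vector in $\mathbb R^{n'}$ to a fixed subspace of dimension at most $j$. Then $\mathbb E\beta^{-n/8}\le2^j$.

*Proof:* Enlarge the subspace to dimension $2l\in\{j,j+1\}$. Then $\beta^2$ has the $\mathrm{Beta}(n'/2-l,\,l)$ law, so
$$\mathbb E\beta^{-n/8}=\prod_{i=1}^l\frac{n'-2i}{n'-2i-n/8}.$$
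Since $n'-2i\ge3n/8$, each factor is at most $3/2$. $\square$

Both lower bounds reveal a Haar orthogonal matrix $U$ one vector at a time, as in matrix-vector query lower bounds [23]. Suppose that $v_1,v_2,\dots$ are orthonormal and that each $v_i$ is determined by $Uv_1,\dots,Uv_{i-1}$. Given these images, $Uv_i$ is uniform on the unit sphere of their orthogonal complement.

### E. Proof of Theorem 3

For small $c$, the range of $s$ is empty unless $n\ge20$. We may also assume $m\le n/4$. Otherwise, use $\lfloor n/4\rfloor$ inputs and append zero columns to $B$, which changes only $c$.

Put $a=\kappa^{1/C_2}$, where $C_2$ is fixed in Step 1. The hypothesis on $\kappa$ lets us assume $a\ge n^{C_3}$ for a large constant $C_3$. Let $U$ be Haar orthogonal, let $B$ consist of the first $m$ columns of $I$, and put
$$A=\varrho U,\qquad \varrho=a^{m/n}.$$

**Step 1: A good dense gain exists with probability at least $n^{-Cnm}$.** Let $v_1,\dots,v_m$ be the columns of $B$. For $i=1,\dots,n-m$, let $v_{m+i}$ be the normalized component of $Uv_i$ orthogonal to $\mathcal V_i=\operatorname{span}(v_1,\dots,v_{m+i-1})$.

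The images $Uv_1,\dots,Uv_{i-1}$ lie in $\mathcal V_i$. Given them, the projection of $Uv_i$ onto $\mathcal V_i$ is distributed as the first $m$ coordinates of a uniform unit vector in dimension $n-i+1\ge m+1$. Its norm is at most $\eta=1/(4n^2)$ with probability at least $n^{-Cm}$. To see this, normalize a Gaussian vector whose first $m$ coordinates have modulus at most $\eta/\sqrt m$ and whose next coordinate has modulus at least $1$.

Thus, with probability at least $n^{-Cnm}$, we have $\|Uv_i-v_{m+i}\|\le2\eta$ for all $i$. On this event, the first $n$ columns of $[B\ \ UB\ \ U^2B\ \cdots]$ are within $2n^{3/2}\eta\le1/2$ of an orthogonal matrix.

Put $\ell=\lceil n/m\rceil$, so that $\varrho^\ell\le a^2$. Every $x(0)$ can then be steered to zero in $\ell$ steps by an input of norm at most $2a^2\|x(0)\|$. The quadratic cost is at most $a^C\|x(0)\|^2$. By Lemma 1(c), the LQR gain has level $a^{C_2}=\kappa$ for a suitable absolute $C_2$.

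**Step 2: A fixed script rarely stays small.** Fix a script of length $H=\lfloor n/4\rfloor\ge n/5$. Let $e_k$ be the component of $z_k$ orthogonal to $\mathcal X_k=\operatorname{span}(z_0,\dots,z_{k-1})$, and put
$$\mathcal Y_k=U\mathcal X_k+\operatorname{ran}B+\mathbb Rz_0 .$$
Both are determined by $Uz_0,\dots,Uz_{k-1}$. The space $\mathcal Y_k$ contains $z_0,\dots,z_k$ and $z_{k+1}-\varrho Ue_k$. Hence
$$\|e_{k+1}\|\ge\varrho\,\beta_k\|e_k\|,\qquad \beta_k=\operatorname{dist}\big(Ue_k/\|e_k\|,\ \mathcal Y_k\big).$$

Given the past, $Ue_k/\|e_k\|$ is uniform on the unit sphere of $(U\mathcal X_k)^\perp$, which has dimension $n-k$. The part of $\mathcal Y_k$ in this space has dimension at most $m+1$. In particular, all $e_k$ are almost surely nonzero. Applying Lemma 6 at each step, followed by Markov's inequality, gives
$$\Pr\big(\|z_H\|\le\gamma\big)\le(4\gamma\varrho^{-H})^{n/8}\,2^{(m+1)H}\le(4\gamma)^{n/8}\,2^{nm}\,a^{-nm/40}. \tag{17}$$

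**Step 3: Proof of (a).** For each $s$, put $\gamma_s=a^{c_1nm/s}$. If $s\le c_1nm$, then $\gamma_s\ge a\ge\max\{n,\varrho\}$, so Lemma 5 applies. There are at most $4^{H+1}$ timing maps.

By Lemma 5 and (17), the probability that, for some integer $s\in[n,c_1nm]$, some $s$-sparse gain and some mechanism achieve peak gain at most $\gamma_s$ is bounded by
$$\sum_s\gamma_s^{Cs}\,C^{nm}\,a^{-nm/40}\le nm\,C^{nm}\,a^{-nm/80},$$
provided that $c_1$ is small enough. For large $C_3$, this is less than the probability in Step 1. Some plant therefore belongs to $\mathcal P(n,m,\kappa)$ and has the asserted lower bound on the peak gain for all these $s$. The statement about levels follows by transmitting at every step.

**Step 4: Proof of (b).** Let $\sigma>0$, $X=A+BK$, $V(x)=x^\top Px$ and $\mu=\|P^{1/2}G\|$. We have $\mu>0$, since $BK=0$ and (7) would contradict $\varrho>1$. Averaging (7) over $\pm e$ and maximizing over $e$ gives
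$$V(Xx)+\sigma^2\mu^2\|x\|^2\le V(x).$$
Thus $X$ is Schur stable. Summing along the trajectories that start from the columns of $G$ yields
$$\sum_k\|X^kG\|_F^2\le n/\sigma^2 .$$

Put $E=(\sum_k\|X^k\|_F^2)^{1/2}$. If $G=I$, then $E\le\sqrt n/\sigma$. If $G=BK$, the identity $\varrho X^kU=X^{k+1}-X^kBK$ gives $\varrho E\le E+\sqrt n/\sigma$. Since $\varrho-1\ge1/n$, in both cases $E\le n^{3/2}/\sigma$.

Apply Lemma 1(b) to the matrix $\sum_k(X^k)^\top X^k$. Together with (a), it gives
$$\kappa^{cq}\le\sum_k\|X^k\|\le2n^{9/2}\sigma^{-3}.$$
Since $\kappa\ge n$, this proves (b) after decreasing $c$ in both the exponent and the range of $s$. $\square$

### F. Proof of Theorem 4

**Part (a).** A gain with finite peak gain is invertible. Otherwise, some $y\ne0$ is orthogonal to $\operatorname{ran}BK$, and the unstable coordinate $y^\top x$ receives no control. Hence $s=\|K\|_0\ge n$, and all rows of $K$ are nonzero. At the cost of a constant factor, we may take $\gamma$ to be an integer.

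For fixed $s$ and $\gamma$, put
$$j=\lfloor n/4\rfloor,\qquad H=\Big\lceil\frac{C_4\,s\log\gamma}{n\log a}\Big\rceil .$$
Fix a script of length $H$ whose timing map takes at most $j$ values. Orthonormalize its inputs in their order of first use. Add an arbitrary new direction whenever an input depends linearly on the previous directions, and complete the list to $v_1,\dots,v_j$.

Each $v_i$ is determined by $Bv_1,\dots,Bv_{i-1}$. So $Bv_1,\dots,Bv_j$ span a uniformly distributed $j$-dimensional subspace. Since $A=aI$, this subspace contains $z_H-a^Hz_0$. By rotation invariance and Lemma 6,
$$\Pr\big(\|z_H\|\le\gamma\big)\le(4\gamma a^{-H})^{n/8}\,2^j\le\gamma^{Cs-C_4s/8}.$$

We have $\log a\ge(a-1)/a\ge\gamma^{-2}$ and $s/n\le\gamma$, so $H+2\le C_4\gamma^5$. The number of timing maps with at most $j$ values is therefore at most $(H+2)^{2j}\le(C_4\gamma^5)^{n/2}$.

Take a union bound over these maps and the quadruples of Lemma 5. For large $C_4$, the probability that any such script has $\|z_H\|\le\gamma$ is at most $\gamma^{-2s}$. The sum over all integers $s,\gamma\ge n$ is at most $n^{-n}$.

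Outside this event, the disturbance of Lemma 5 forces every timing map to take more than $j$ values. Each window then contains at least $j-1\ge n/8$ transmissions on each channel. Since $H+1\le3C_4s\log\gamma/(n\log a)$, inequality (9) follows.

**Part (b).** Transmit on both channels every $h$ steps. The sampled plant is $(a^hI,\,b_hB)$, where
$$a^{h-1}\le b_h=1+a+\dots+a^{h-1}\le\kappa a^h .$$
Its deadbeat gain $-(a^h/b_h)B^\top$ has level $\kappa a^h$. Theorem 1 therefore gives an $s$-sparse gain of level $\Lambda=(\kappa a^h)^{C_0q}$.

The disturbance accumulated over one period has norm at most $b_h\le\Lambda$. Thus $\|x\|\le\Lambda^2$ at transmission times, and $\|x\|\le3\Lambda^4\le\Lambda^5$ at all times. Choose
$$h=\Big\lfloor\frac{\log\gamma}{10\,C_0\,q\log a}\Big\rfloor .$$
The hypothesis on $\gamma$ gives $h\ge1$ and $\Lambda^5\le\gamma$. Finally,
$$r_x=r_u=\frac1h\le\frac{20\,C_0\,q\log a}{\log\gamma}. \qquad\square$$
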